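\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Exact gradients of exponential integrators:\\ a stiff order barrier and a generalization that overcomes it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This study concerns the accuracy of the exact gradient, with respect to the initial condition, of a function of the numerical solution of a stiff system $x'=Ax+g(x)$ on $[0,T]$.
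Standard exponential integrators approximate smooth solutions to any order uniformly in $A$.
We show that their exact gradients do not even converge uniformly: for every exponential Runge--Kutta or multistep scheme on any prescribed mesh, there is a linear problem with skew-symmetric $A$ and smooth state and adjoint on which the gradient error is at least $T/3$.
For exponential Runge--Kutta methods with constant steps and bounded coefficient functions, one fixed heat equation limits the order of the gradient to one.
We then present a generalization whose stages are time averages.
For every $s$, it contains an $s$-stage method that allows variable steps with bounded ratios, is explicit except in the first and last steps, and returns its own exact gradient when applied to the adjoint system.
If $e^{tA}$ is bounded, $g$ is smooth, and the state and the adjoint are sufficiently smooth in time, the state and the exact gradient converge with order $s$ and the objective with order $2s$, uniformly in $A$ and in the dimension.
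For parabolic problems, the gradient estimate needs no smoothness of the adjoint.
A fully explicit variant attains the same orders.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Discretizing an evolution equation in space often produces ordinary differential equations (ODEs) of the semilinear form
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}x(t)=Ax(t)+g(x(t)),\qquad x(0)=\theta\in\bbR^d,\qquad 0\le t\le T,
\end{equation}
where $g$ is smooth and both $d$ and the norm of $A$ are large.
Let $x_N$ be a numerical approximation of $x(T)$ and let $C:\bbR^d\to\bbR$ be a smooth objective.
We call $\nabla_\theta C(x_N)$ the \emph{exact gradient} of the method.
Our question is whether it approximates $\nabla_\theta C(x(T))$ as well as $x_N$ approximates $x(T)$.

Sanz-Serna~\cite{ss16} explained that the exact gradient of a Runge--Kutta (RK) method is produced by a second RK method acting on the adjoint system.
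Matsuda and Miyatake~\cite{mm21} found that partitioned RK methods must be generalized before a statement of this kind holds, and they asked what happens for linear multistep methods and exponential integrators.
Transposed schemes are available for both classes, but their accuracy is a separate matter.
\begin{itemize}
\item Exponential integrators are used because their error bounds do not depend on the norm of $A$, and such bounds are known for every order~\cite{ho10,ho11}.
Their discrete adjoints were derived by Rothauge, Haber and Ascher~\cite{rha16} and by R\"omer, Narayanamurthi and Sandu~\cite{rns17}.
For a fixed ODE, the exact gradient of a one-step method that commutes with linearization has the order of the method~\cite{tsl24}, but the error constant involves $A$.
We know of no high-order bound for the exact gradient of an exponential integrator that is uniform in $A$.
\item Discrete adjoints of linear multistep methods are in general inconsistent on variable meshes, even without stiffness~\cite{sa08}; for BDF methods they can be interpreted in a weak sense~\cite{bmwb14}.
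Lang and Schmitt~\cite{ls24,ls25} constructed implicit two-step peer methods of order three for both the state and the adjoint on variable meshes.
\end{itemize}
An error in the exact gradient is not removed by optimizing to convergence.
For instance, if $g$ and $C$ are linear, the minimizer of $C(x_N)+\frac12\|\theta-\theta_b\|_2^2$ is $\theta_b-\nabla_\theta C(x_N)$, so the estimate of $\theta$ is exactly as inaccurate as the gradient.

We first show that the question has a negative answer for the standard exponential integrators, whatever their order.
On any prescribed mesh, their worst-case gradient error over linear problems with skew-symmetric $A$ and smooth state and adjoint is at least $T/3$ (Theorem~\ref{thm:barrier}).
The loss also occurs for fixed equations.
For all exponential RK methods with constant steps and bounded coefficient functions, one heat equation limits the order of the gradient to one, and one Schr\"odinger equation excludes every positive order for the largest gradient error over the time steps (Theorem~\ref{thm:pde}).

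We then show that the answer is positive, for every order, in a larger class that is closed under taking exact adjoints (Theorem~\ref{thm:exact}).
Under the usual assumptions of stiff error analysis, imposed on both the state and the adjoint, its $s$-stage members have order $s$ for the state and the gradient and order $2s$ for the objective.
These bounds are uniform in $A$ and $d$ on all meshes with bounded step ratios (Theorem~\ref{thm:conv}).
For parabolic problems with a smooth state, the whole Jacobian of the numerical solution converges with order $s$ in operator norm, so no assumption on the adjoint is needed (Theorem~\ref{thm:par}).
The methods can be made explicit with $sN+O(1)$ evaluations of $g$ in $N$ steps (Proposition~\ref{prop:explicit}).
For oscillatory problems one cannot go on to second derivatives: no deterministic black-box algorithm approximates Hessian-vector products uniformly in the problem and the direction (Proposition~\ref{prop:hessian}).

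Several ingredients come from earlier work.
The mollified impulse method~\cite{gss98,ss08} evaluates the nonlinearity at a time average and applies the transposed average to the result, in order to suppress step-size resonances.
Galerkin discretizations in time are known to commute with taking adjoints~\cite{bmv07}.
The operator that makes our methods explicit is a Boolean sum in the sense of Gordon~\cite{go71}, and the parabolic estimate uses duality in the tradition of nonsmooth data estimates~\cite{th06}.

Section~\ref{sec:pre} fixes the setting.
The barrier is proved in Section~\ref{sec:barrier}, and the new methods are analysed in Section~\ref{sec:new}.
Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:pre}

\subsection{Adjoint method for stiff systems}

Put $J(t)=\nabla g(x(t))$.
The variational and adjoint systems of \eqref{eq:ode} are
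\begin{equation}\label{eq:adj}
\delta'=(A+J)\delta,\qquad \lambda'=-(A+J)^\top\lambda .
\end{equation}
We always impose $\lambda(T)=\nabla C(x(T))$.
Since $\lambda^\top\delta$ is constant, $\lambda(0)=\nabla_\theta C(x(T))$.

Let $\|\cdot\|$ and $|\cdot|$ be two norms on $\bbR^d$, with dual norms $\|\cdot\|_*$ and $|\cdot|_*$.
States are measured in $\|\cdot\|$ and values of $g$ in $|\cdot|$.
Fix $K\ge1$ and $0\le\alpha<1$.
For an integer $m\ge1$ we use the following assumptions.
\begin{itemize}
\item[$(\mathrm A_m)$] For $0<t\le T$ and $v\in\bbR^d$,
\begin{equation}\label{eq:semigroup}
\|e^{tA}v\|\le K\|v\|,\qquad \|e^{tA}v\|\le Kt^{-\alpha}|v| .
\end{equation}
Within distance $1/K$ of the trajectory of $x$, the derivatives of $g$ of orders $0,\dots,m+1$ and the first two derivatives of $C$ are bounded by $K$.
Moreover, $\|x^{(j)}(t)\|\le K$ on $[0,T]$ for $0\le j\le m$.
\item[$(\mathrm B_m)$] $|\lambda^{(j)}(t)|_*\le K$ on $[0,T]$ for $0\le j\le m$.
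\end{itemize}
Assumption $(\mathrm A_m)$ is the customary one for exponential integrators~\cite{ho10}, and $(\mathrm B_m)$ is its counterpart for the adjoint.
Oscillatory problems are covered by $\alpha=0$ and $|\cdot|=\|\cdot\|$.
For parabolic problems, $\alpha>0$ allows $g$ to contain spatial derivatives of lower order.
Note that no bound is assumed on $A$ or on the time derivatives of $\delta$.
This is why a stiff error bound for the state does not carry over to the gradient.

\subsection{Exponential integrators}

Let $\varphi_k(z)=\sum_{j\ge0}z^j/(j+k)!$.
An exponential RK method with step size $h$ is given by
\begin{equation}\label{eq:erk}
X_{n,i}=e^{c_ihA}x_n+h\sum_{j=1}^s a_{ij}(hA)g(X_{n,j}),\qquad
x_{n+1}=e^{hA}x_n+h\sum_{i=1}^s b_i(hA)g(X_{n,i}).
\end{equation}
It may be explicit or implicit.
Whenever we refer to \eqref{eq:erk}, we assume that $c_i\ge0$, that $\sum_ib_i(0)=1$, and that $a_{ij}$ and $b_i$ are real entire functions bounded on $\re z\le0$.

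More generally, we call a scheme \emph{standard} if, after all its stages on $[0,T]$ are numbered consecutively, it reads
\begin{equation}\label{eq:standard}
X_i=e^{\tau_iA}\theta+\sum_{j=1}^M\hat a_{ij}(A)g(X_j),\quad i=1,\dots,M,\qquad
x_N=e^{TA}\theta+\sum_{j=1}^M\hat b_j(A)g(X_j).
\end{equation}
Here the real numbers $\tau_i$ and the real entire functions $\hat a_{ij}$, $\hat b_j$ are arbitrary but independent of the problem.
On any prescribed mesh, this form includes exponential RK methods, Lawson methods, exponential Adams and general linear methods with exponential starting procedures, and splitting methods with RK substeps for $g$.

\section{Standard exponential integrators}
\label{sec:barrier}

When $g=0$, each stage of \eqref{eq:standard} is a point value of the exact solution.
This property alone prevents uniform convergence of the gradient.
In this section, norms are Euclidean or $L^2$ norms.

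\begin{theorem}\label{thm:barrier}
For every standard scheme there is a problem \eqref{eq:ode} in $\bbR^3$ with skew-symmetric $A$, linear $g$ of norm one and linear $C$, such that $x(t)=x_N=0$, the adjoint and all its time derivatives are bounded by $2+T$, and
\[
\|\nabla_\theta C(x_N)-\nabla_\theta C(x(T))\|\ge T/3 .
\]
\end{theorem}

\begin{proof}
Write $x=(u,z)\in\bbC\times\bbR$, and take $Ax=(\rmi\omega u,0)$ and $g(x)=(0,\re u)$.
The range of $g$ lies in the kernel of $A$.
Hence, for the initial value $(u_0,z_0)$, the scheme gives
\[
u_N=e^{\rmi\omega T}u_0,\qquad z_N=z_0+\re\bigl(W(\omega)u_0\bigr),\qquad W(\omega)=\sum_{j}\hat b_j(0)e^{\rmi\omega\tau_j}.
\]
For every linear $C$ in which $z$ has coefficient one, the gradient error at $\theta=0$ therefore has norm
\begin{equation}\label{eq:W}
\Bigl|W(\omega)-\int_0^Te^{\rmi\omega t}\,\rmd t\Bigr| .
\end{equation}
If $|W(0)-T|\ge T/3$, take $\omega=0$ and $C=z$, so that $\lambda(t)=(T-t,1)$.
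Otherwise $W(0)>2T/3$.
By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\omega$ for which all $e^{\rmi\omega\tau_j}$ are as close to $1$ as we wish.
The integral in \eqref{eq:W} has modulus at most $2/\omega$, so \eqref{eq:W} exceeds $T/3$ for some $\omega\ge1$.
Take $C=z-\omega^{-1}\im u$.
This is a first integral, so $\lambda$ is constant, with norm at most $\sqrt2$.
\end{proof}

The problem in Theorem~\ref{thm:barrier} depends on the scheme and the mesh.
We next give two equations that depend on neither.
On the circle $\bbR/2\pi\mathbb Z$, let
\[
\psi(\xi)=2+\sum_{j\ge1}\frac{\cos(j!\,\xi)}{j^2(j!)^2},\qquad V=-\frac{\psi''}{\psi}.
\]
The function $\psi$ is positive and $\psi''=-\sum_jj^{-2}\cos(j!\,\xi)$, so $V$ is continuous.
In $L^2$ we consider \eqref{eq:ode} with
\begin{equation}\label{eq:pde}
A=\nu\,\partial_\xi^2,\qquad g(x)=\nu Vx,\qquad \theta=\psi,\qquad C(x)=\re\langle\psi,x\rangle,\qquad T=2\pi .
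\end{equation}
This is a heat equation for $\nu=1$ and a Schr\"odinger equation for $\nu=\rmi$.
In both cases $x(t)=\lambda(t)=\psi$, and a method that preserves equilibria computes the state without error.

\begin{theorem}\label{thm:pde}
Apply any method \eqref{eq:erk} to \eqref{eq:pde} with $h=T/N$, and let $e_n=\nabla_\theta C(x_n)-\nabla_\theta C(x(nh))$.
There is $c>0$ such that each of the following holds for infinitely many $N$:
\[
\|e_N\|\ge\frac{c\,h}{(\log N)^2}\quad(\nu=1),\qquad\qquad
\max_{n\le N}\|e_n\|\ge\frac{c}{(\log N)^2}\quad(\nu=\rmi).
\]
\end{theorem}

\begin{proof}
Write $B=\nu V$, and let $\Phi$ be the linear map that advances one step.
For small $h$ we have, in operator norm,
\[
\Phi^*=e^{hA^*}+h\sum_ie^{c_ihA^*}B^*b_i(hA^*)+O(h^2).
\]
Since $(A+B)^*\psi=0$, the gradient of $C(x(t))$ is $\psi$ for all $t$.
Thus $e_n=(\Phi^*)^n\psi-\psi$ and $e_{n+1}=\Phi^*e_n+e_1$.
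The function $(b_i(z)-b_i(0))/z$ is bounded on $\re z\le0$, so $b_i(hA^*)\psi=b_i(0)\psi+O(h)$.
Using $B^*\psi=-A^*\psi$, we obtain
\begin{equation}\label{eq:rec}
e_{n+1}=e^{hA^*}e_n+h\,r(hA^*)A^*\psi+O\bigl(h\|e_n\|+h^2\bigr),\qquad
r(z)=\varphi_1(z)-\sum_ib_i(0)e^{c_iz}.
\end{equation}

Let $\nu=1$.
Since $r(0)=0$, the function $r(z)/(1-e^z)$ is bounded for $z<0$.
Hence $h\,r(hA)\sum_{m<n}e^{mhA}A\psi=O(h)$, and \eqref{eq:rec} and the discrete Gronwall inequality give $\|e_n\|=O(h)$ for $n\le N$.
The remainder in \eqref{eq:rec} is therefore $O(h^2)$.
As $z\to-\infty$, we have $\varphi_1(z)\sim1/|z|$, whereas the sum in $r$ approaches a constant exponentially fast.
So $|r|\ge r_0>0$ on some interval $[z_1,z_2]$ with $z_1<z_2<0$.
Let $\mathsf E_h$ be the spectral projection of $hA$ for this interval.
On its range $\|e^{hA}\|\le e^{z_2}<1$, so the propagated remainders sum to $O(h^2)$.
Since $\sum_{m<N}e^{mz}\ge1$ for real $z$, it follows that
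\begin{equation}\label{eq:band}
\|e_N\|\ge r_0\,h\,\|\mathsf E_hA\psi\|-O(h^2).
\end{equation}
For every large $j$, choose $N$ with $-h(j!)^2\in[z_1,z_2]$.
Then $\|\mathsf E_hA\psi\|\ge j^{-2}$, while $h=o(j^{-2})$ and $j=O(\log N)$.
This proves the first bound.

Let $\nu=\rmi$.
By Dirichlet's theorem there is an integer $m\ge1$ with $|\sum_ib_i(0)e^{2\pi\rmi mc_i}|\ge1/2$.
For $j\ge m$, take $N=(j!)^2/m$.
Then $hA^*$ acts on $\cos(j!\,\xi)$ as multiplication by $z=2\pi\rmi m$.
We have $e^z=1$ and $\varphi_1(z)=0$, so $|r(z)|\ge1/2$.
Projecting \eqref{eq:rec} onto this mode and summing over $n$ gives
\[
\|e_N\|\ge\tfrac12Tj^{-2}-O\Bigl(\max_{n\le N}\|e_n\|+h\Bigr).
\]
The second bound follows, again because $h=o(j^{-2})$ and $j=O(\log N)$.
\end{proof}

\begin{remark}
Exponential Rosenbrock methods~\cite{hos09} relinearize in every step and are not of the form \eqref{eq:standard}.
The uniform order of their gradients is nevertheless at most one.
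Consider $u'=\rmi\omega u$, $\sigma'=1$, $z'=\sigma\re u$ near $\theta=0$, and put $w=\rmi\omega h$.
These methods integrate $u$ and $\sigma$ exactly, and each step adds to $z$ the error
\[
h^2\re\Bigl[u_n\Bigl(\tfrac12+\sum_ib_i(0)c_i(e^{c_iw}-1)-\int_0^1\tau e^{\tau w}\,\rmd\tau\Bigr)\Bigr].
\]
For suitable large $w\in2\pi\rmi\mathbb Z$, the inner bracket is arbitrarily close to $1/2$ and $u_n=u_0$.
For $C=z-T\omega^{-1}\im u-\omega^{-2}\re u$, the gradient error is then close to $Th/2$, although $\lambda$ is affine in $t$ with bounded coefficients.
\end{remark}

\begin{remark}
The function $r$ in \eqref{eq:rec} is a quadrature error of the kind that causes order reduction in Lawson methods~\cite{hlo20}.
Carefully designed weights $b_i(hA)$ remove this error from the state.
Transposition exchanges the weights with the factors $e^{c_ihA}$, and the error returns.
Formula \eqref{eq:W} indicates the remedy: the stages should contain time integrals of $e^{tA}\theta$.
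\end{remark}

\section{Averaged exponential integrators}
\label{sec:new}

\subsection{Formula and exact gradient calculation}

Fix $s\ge1$ and a mesh $0=t_0<\dots<t_N=T$, with $N\ge2$, that does not depend on $\theta$.
Put $h_n=t_{n+1}-t_n$ and $h=\max_nh_n$, and assume that $K^{-1}\le h_{n+1}/h_n\le K$.
Let $\cP$ be the space of $\bbR^d$-valued functions that are polynomials of degree less than $s$ on each step $(t_n,t_{n+1})$, with no continuity requirement.
With the $s$ Gauss nodes $c_i$ and weights $w_i$ on $[0,1]$, define
\[
(u,v)=\int_0^Tu^\top v\,\rmd t,\qquad
(u,v)_h=\sum_{n,i}h_nw_i\,(u^\top v)(t_n+c_ih_n).
\]
The two products agree on $\cP$.
Let $\Pi$ be the orthogonal projection onto $\cP$ for $(\cdot,\cdot)$, and let $\cI$ be interpolation in $\cP$ at the Gauss nodes.
From now on, a superscript star denotes the adjoint for $(\cdot,\cdot)$.

For $v\in\cP$, let $v_n$ be its polynomial on step $n$, extended to the real line.
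Define $\Delta_\pm:\cP\to\cP$ by
\[
(\Delta_-v)_n=\begin{cases}0,&n=0,\\ v_n-v_{n-1},&n\ge1,\end{cases}\qquad
(\Delta_+v)_n=\begin{cases}v_n-v_{n+1},&n\le N-2,\\ 0,&n=N-1,\end{cases}
\]
and put
\begin{equation}\label{eq:D}
D=I-\Delta_+^*\Delta_-,\qquad\text{so that}\qquad D^*=I-\Delta_-^*\Delta_+ .
\end{equation}
This operator has three properties.
\begin{itemize}
\item Both $D$ and $D^*$ reproduce every polynomial of degree less than $s$ on $[0,T]$, because $\Delta_\pm$ annihilate it.
\item For $1\le n\le N-2$, the polynomial $(Dv)_n$ depends only on the two preceding steps.
Indeed, $\Delta_-$ and $\Delta_+^*$ are block lower bidiagonal, and for these $n$ both have the diagonal block $I$.
For $n=0$ and $n=N-1$, the diagonal block of $D$ is $I$.
\item Reversing time exchanges $\Delta_-$ and $\Delta_+$, so $D^*$ is the operator $D$ of the reversed mesh.
\end{itemize}

Choose $P,Q\in\{I,D\}$.
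We approximate $x$ by a continuous function $y$ satisfying
\begin{equation}\label{eq:method}
y'=Ay+Q\,\cI g(Y),\qquad Y=P\,\Pi y,\qquad y(0)=\theta,
\end{equation}
and call \eqref{eq:method} an \emph{averaged exponential integrator}.
Its stages are the values of $Y$ at the Gauss nodes, and its output is $x_N=y(T)$.

Only the usual matrix functions are needed.
Suppose that $Q\cI g(Y)=\sum_{k<s}F_{n,k}\tau^k/k!$ at $t=t_n+\tau h_n$.
Variation of constants shows that
\[
\varphi_l(h_nA)y(t_n)+h_n\sum_{k=0}^{s-1}\varphi_{k+l+1}(h_nA)F_{n,k}
=\begin{cases}y(t_{n+1}),&l=0,\\[1mm]
\displaystyle\int_0^1\frac{(1-\tau)^{l-1}}{(l-1)!}\,y(t_n+\tau h_n)\,\rmd\tau,&1\le l\le s,\end{cases}
\]
and these moments determine $\Pi y$ on the step.
If $P=D$ or $Q=D$, every step other than the first and the last is explicit and evaluates $g$ exactly $s$ times.

For the adjoint system we use
\begin{equation}\label{eq:adjmethod}
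-\mu'=A^\top\mu+P^*\cI\bigl[\nabla g(Y)^\top\Lambda\bigr],\qquad \Lambda=Q^*\Pi\mu,\qquad \mu(T)=\nabla C(y(T)).
\end{equation}
This is an averaged exponential integrator running backward, with $P$ and $Q$ exchanged and with the Jacobians taken at the forward stages.
If $P=Q$, it is the same method as \eqref{eq:method}.

We shall use the notation
\[
G_h(v)=Q\cI g(P\Pi v),\qquad L_hv=Q\cI\bigl[\nabla g(Y)P\Pi v\bigr],\qquad (\cV f)(t)=\int_0^te^{(t-\sigma)A}f(\sigma)\,\rmd\sigma .
\]
Thus \eqref{eq:method} means $y=e^{tA}\theta+\cV G_h(y)$, and $L_h$ is the derivative of $G_h$ at $y$.

\begin{theorem}\label{thm:exact}
Let $y$ solve \eqref{eq:method}, and assume that $\eta=\cV L_h\eta$ has only the zero solution.
Then $y$ locally depends smoothly on $\theta$, the scheme \eqref{eq:adjmethod} has a unique solution, and $\mu(0)=\nabla_\theta C(y(T))$.
\end{theorem}

\begin{proof}
Since the two products agree on $\cP$, we have $(u,L_hv)=(Q^*\Pi u,\nabla g(Y)P\Pi v)_h$, and hence
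\[
L_h^*u=P^*\cI\bigl[\nabla g(Y)^\top Q^*\Pi u\bigr].
\]
The operator $\cV L_h$ has finite rank, so $I-\cV L_h$ is invertible on $L^2(0,T)$ and the implicit function theorem applies.
The operator $I-L_h\cV$ and its adjoint $I-\cV^*L_h^*$ are then invertible too.
This gives the unique solvability of \eqref{eq:adjmethod}, which reads $\mu=e^{(T-t)A^\top}\mu(T)+\cV^*L_h^*\mu$.

For $0\le t_*<T$ and $\delta_0\in\bbR^d$, let $\eta$ solve
\begin{equation}\label{eq:eta}
\eta=\mathbf 1_{t\ge t_*}\,e^{(t-t_*)A}\delta_0+\cV L_h\eta .
\end{equation}
Then $\eta$ starts from zero, jumps by $\delta_0$ at $t_*$, and otherwise satisfies $\eta'=A\eta+L_h\eta$.
For every continuous, piecewise smooth $u$, integration by parts gives
\begin{equation}\label{eq:green}
u(T)^\top\eta(T)-u(t_*)^\top\delta_0=(u'+A^\top u+L_h^*u,\ \eta).
\end{equation}
For $t_*=0$ we have $\eta=(\nabla_\theta y)\delta_0$, and for $u=\mu$ the right-hand side vanishes.
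The chain rule completes the proof.
\end{proof}

\subsection{Convergence uniformly in the stiffness}

In the rest of this section, the constants in $\lesssim$ and $O(\cdot)$, and the meaning of ``$h$ is small'', depend only on $K$, $\alpha$, $s$ and $T$.

\begin{theorem}\label{thm:conv}
Let $P,Q\in\{I,D\}$, assume $(\mathrm A_s)$, and let $h$ be small.
\begin{enumerate}
\item[(i)] The scheme \eqref{eq:method} has a unique solution near $x$. It satisfies the hypothesis of Theorem~\ref{thm:exact}, and $\max_t\|y(t)-x(t)\|\lesssim h^s$.
\item[(ii)] If $(\mathrm B_s)$ holds, then $\max_t\|\mu(t)-\lambda(t)\|_*\lesssim h^s$. In particular,
\[
\|\nabla_\theta C(y(T))-\nabla_\theta C(x(T))\|_*\lesssim h^s .
\]
\item[(iii)] If $(\mathrm A_{2s})$ and $(\mathrm B_{2s})$ hold, then $C(y(T))-C(x(T))=O(h^{2s})$.
\end{enumerate}
\end{theorem}

We begin with the approximation properties of the operators.

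\begin{lemma}\label{lem:approx}
Let $R=S\Pi$ or $R=S\cI$, where $S\in\{I,D,D^*\}$.
For every norm on $\bbR^d$,
\[
\|(Rv)(t)\|\lesssim\sup_{|\sigma-t|\le3h}\|v(\sigma)\|,\qquad
\|(Rv-v)(t)\|\lesssim h^s\sup_{|\sigma-t|\le3h}\|v^{(s)}(\sigma)\|,
\]
where $\sigma\in[0,T]$.
The second bound also holds for $\Delta_\pm\Pi v$ and $\Delta_\pm\cI v$ in place of $Rv-v$.
\end{lemma}

\begin{proof}
Each of $(Rv)(t)$, $(\Delta_\pm\Pi v)(t)$ and $(\Delta_\pm\cI v)(t)$ is the integral of $v$ against a scalar signed measure supported within distance $3h$ of $t$.
Rescaling the step that contains $t$ to unit length shows that the total variation is bounded in terms of $s$ and the step ratios.
This gives the first bound.
For the others, subtract the Taylor polynomial of $v$ of degree $s-1$ at $t$.
It is reproduced by $R$, $\Pi$ and $\cI$, and annihilated by $\Delta_\pm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
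Write $W_t=[t-6h,t+6h]\cap[0,T]$.

(i) Put $\|v\|_\gamma=\sup_te^{-\gamma t}\|v(t)\|$.
If $|f(t)|\le\sup_{W_t}\|v\|$ for all $t$, then \eqref{eq:semigroup} gives
\begin{equation}\label{eq:weight}
\|\cV f\|_\gamma\le K\,\Gamma(1-\alpha)\,e^{6\gamma h}\gamma^{\alpha-1}\|v\|_\gamma .
\end{equation}
By Lemma~\ref{lem:approx}, we have $|G_h(v)(t)-G_h(\tilde v)(t)|\lesssim\sup_{W_t}\|v-\tilde v\|$ whenever $P\Pi v$ and $P\Pi\tilde v$ are pointwise within $1/K$ of $x$.
Choose $\gamma$ large, then a small radius $\varrho$, and let $h\le1/\gamma$ be small.
By \eqref{eq:weight}, the map $v\mapsto e^{tA}\theta+\cV G_h(v)$ has Lipschitz constant at most $1/2$ on the ball $\|v-x\|_\gamma\le\varrho$ of bounded measurable functions.
It moves $x$ by $O(h^s)$, because Lemma~\ref{lem:approx} gives
\[
G_h(x)-g(x)=Q\cI\bigl[g(P\Pi x)-g(x)\bigr]+(Q\cI-I)g(x)=O(h^s).
\]
The contraction principle yields $y$, with $\sup\|y-x\|+\sup\|Y-x\|\lesssim h^s$.
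Likewise $\|\cV L_hv\|_\gamma\le\frac12\|v\|_\gamma$.
Hence the hypothesis of Theorem~\ref{thm:exact} holds, and the solution of \eqref{eq:eta} satisfies
\begin{equation}\label{eq:stab}
\sup_t\|\eta(t)\|\lesssim\|\delta_0\| .
\end{equation}

(ii) Let $E=L_h-J$. We have
\begin{align*}
Ev&=Q\cI\bigl[\nabla g(Y)(P\Pi v-v)+(\nabla g(Y)-J)v\bigr]+(Q\cI-I)(Jv),\\
E^*u&=P^*\cI\bigl[\nabla g(Y)^\top(Q^*\Pi u-u)+(\nabla g(Y)-J)^\top u\bigr]+(P^*\cI-I)(J^\top u).
\end{align*}
The function $J$ has $s$ bounded derivatives, and $\nabla g(Y)-J=O(h^s)$.
Lemma~\ref{lem:approx} therefore gives, under $(\mathrm A_s)$ alone,
\begin{gather}
|(Ev)(t)|\lesssim\sup_{W_t}\|v\|,\qquad
|(Ev)(t)|\lesssim h^s\max_{j\le s}\sup_{W_t}\|v^{(j)}\|,\label{eq:E}\\
\|(E^*u)(t)\|_*\lesssim h^s\max_{j\le s}\sup_{W_t}|u^{(j)}|_* .\label{eq:Estar}
\end{gather}
Apply \eqref{eq:green} to $u=\mu$ and to $u=\lambda$, and subtract:
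\[
\bigl(\mu(t_*)-\lambda(t_*)\bigr)^\top\delta_0=\bigl(\nabla C(y(T))-\nabla C(x(T))\bigr)^\top\eta(T)+(E^*\lambda,\eta).
\]
By (i), \eqref{eq:stab} and \eqref{eq:Estar}, the right-hand side is $O(h^s)\|\delta_0\|$.
Since $t_*$ and $\delta_0$ are arbitrary, (ii) follows.

(iii) Let $e=y-x$.
Then $C(y(T))-C(x(T))=\lambda(T)^\top e(T)+O(h^{2s})$ and $G_h(y)=G_h(x)+L_he+O(h^{2s})$.
Integrating $(\lambda^\top e)'$ gives
\[
\lambda(T)^\top e(T)=\bigl(\lambda,G_h(y)-g(x)-Je\bigr)
=\bigl(\lambda,G_h(x)-g(x)\bigr)+(E^*\lambda,e)+O(h^{2s}),
\]
and $(E^*\lambda,e)=O(h^{2s})$ by (i) and \eqref{eq:Estar}.
Next, by Lemma~\ref{lem:approx},
\begin{align*}
(\lambda,G_h(x))&=\bigl(Q^*\Pi\lambda,\,g(P\Pi x)\bigr)_h\\
&=(\lambda,g(x))_h+\bigl(g(x),Q^*\Pi\lambda-\lambda\bigr)_h+\bigl(J^\top\lambda,P\Pi x-x\bigr)_h+O(h^{2s}).
\end{align*}
The first term is $(\lambda,g(x))+O(h^{2s})$ by the accuracy of Gauss quadrature.
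The next two have the form $(u,S\Pi v-v)_h$, where $S\in\{I,D,D^*\}$ and $u,v$ have $2s$ bounded derivatives in mutually dual norms.
We write
\[
(u,S\Pi v-v)_h=\bigl[(\cI u,v)-(\cI u,v)_h\bigr]+\bigl(\cI u,(S-I)\Pi v\bigr).
\]
The bracket is a Gauss quadrature error.
It is $O(h^{2s})$, since the derivatives of $\cI u$ are bounded on each step.
By \eqref{eq:D}, the last term is zero or $-(\Delta_\pm\cI u,\Delta_\mp\Pi v)$, which is $O(h^{2s})$ by Lemma~\ref{lem:approx}.
\end{proof}

\subsection{Parabolic problems}

Assumption $(\mathrm B_s)$ restricts the objective, and it typically fails for a misfit with rough data.
For parabolic problems it can be dropped, without refining the mesh at either end.

\begin{theorem}\label{thm:par}
Assume $(\mathrm A_s)$ and $\|tAe^{tA}v\|\le K\|v\|$ for $0<t\le T$ and $v\in\bbR^d$.
Then, for small $h$,
\[
\|\nabla_\theta y(T)-\nabla_\theta x(T)\|\lesssim h^s
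\]
in the operator norm induced by $\|\cdot\|$.
Consequently, $\|\nabla_\theta C(y(T))-\nabla_\theta C(x(T))\|_*\lesssim h^s$.
\end{theorem}

\begin{proof}
\emph{Step 1: smoothing.}
Let $U(t,\sigma)$ be the propagator of the variational system in \eqref{eq:adj}.
We claim that, for $j\le s$ and for $\partial=\partial_t$ or $\partial=\partial_\sigma$,
\begin{equation}\label{eq:smooth}
\|\partial^jU(t,\sigma)v\|\lesssim(t-\sigma)^{-j}\min\bigl\{\|v\|,\ (t-\sigma)^{-\alpha}|v|\bigr\}.
\end{equation}
We use the singular Gronwall inequality~\cite[Section~1.2.1]{he81}: if $0\le\beta<1$ and an integrable $\phi\ge0$ satisfies $\phi(t)\le at^{-\beta}+b\int_0^t(t-\sigma)^{-\alpha}\phi(\sigma)\,\rmd\sigma$ on $(0,T]$, then $\phi(t)\le c\,at^{-\beta}$ with $c=c(b,\alpha,\beta,T)$.

Put $\ell=t-\sigma$ and $Z(\tau)=U(\sigma+\tau\ell,\sigma)v$ for $0\le\tau\le1$. Then
\[
Z(\tau)=e^{\tau\ell A}v+\ell\int_0^\tau e^{(\tau-\tau')\ell A}J(\sigma+\tau'\ell)Z(\tau')\,\rmd\tau' .
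\]
Apply $\ell^j\partial^j$ with $\tau$ fixed.
Derivatives of the exponentials produce operators $(rA)^ke^{rA}$ with $k\le s$.
By the hypothesis and the semigroup property, these satisfy both bounds in \eqref{eq:semigroup} with a larger constant.
The derivatives of $J$ are bounded.
Thus $\ell^j\partial^jZ$ solves the same integral equation with another inhomogeneous term.
By induction on $j$, that term is $O(\|v\|)$ and also $O((\tau\ell)^{-\alpha}|v|)$.
The Gronwall inequality in the variable $\tau\ell$ gives the same bounds for $\ell^j\partial^jZ(\tau)$.
Setting $\tau=1$ proves \eqref{eq:smooth}.

\emph{Step 2: the defect is concentrated near $t=0$.}
Let $\|\delta_0\|=1$, $\delta(t)=U(t,0)\delta_0$, $\eta=(\nabla_\theta y)\delta_0$ and $f=E\eta$.
Since $\eta'=(A+J)\eta+f$, we have
\begin{equation}\label{eq:f}
\eta=\delta+\cU f,\qquad f=E\delta+E\,\cU f,\qquad\text{where}\quad(\cU f)(t)=\int_0^tU(t,\sigma)f(\sigma)\,\rmd\sigma .
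\end{equation}
Let $k(t)=(1+t/h)^{-s}$ and $M=\sup_t|f(t)|/k(t)$, which is finite.
We show that $M\lesssim1$.
First, $|(E\delta)(t)|\lesssim k(t)$.
This follows from the first bound in \eqref{eq:E} if $t\le12h$, and from the second bound and \eqref{eq:smooth} otherwise.

Now fix $t$ and split $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to $\sigma>t-12h$.
There $k(\sigma)\lesssim k(t)$, so the first bound in \eqref{eq:E} gives
\[
|(E\,\cU f_1)(t)|\lesssim M\,k(t)\,h^{1-\alpha}.
\]
The function $\cU f_2$ is smooth on $W_t$, and $t'-\sigma\ge(t-\sigma)/2$ for $t'\in W_t$ and $\sigma\le t-12h$.
The second bound in \eqref{eq:E} and \eqref{eq:smooth} give
\[
|(E\,\cU f_2)(t)|\lesssim M\int_0^t(t-\sigma)^{-\alpha}k(t-\sigma)k(\sigma)\,\rmd\sigma
\lesssim M\,k(t)\int_0^T\sigma^{-\alpha}k(\sigma)\,\rmd\sigma .
\]
In the last step we used $k(\sigma)\le2^sk(t)$ for $\sigma\ge t/2$, and $(t-\sigma)^{-\alpha}k(t-\sigma)\le2^s\sigma^{-\alpha}k(t)$ for $\sigma\le t/2$.
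The last integral tends to zero with $h$, by dominated convergence.
Hence \eqref{eq:f} gives $M\le O(1)+M/2$ for small $h$, and so $M\lesssim1$.

\emph{Step 3: duality.}
Let $\|p\|_*=1$ and $u(\sigma)=U(T,\sigma)^\top p$.
By \eqref{eq:smooth}, $|u^{(j)}(\sigma)|_*\lesssim(T-\sigma)^{-j-\alpha}$.
Fix a smooth function $\chi$ equal to $1$ on $[0,T/3]$ and to $0$ on $[2T/3,T]$.
By \eqref{eq:f},
\[
p^\top\bigl(\eta(T)-\delta(T)\bigr)=(u,f)=\bigl(E^*(\chi u),\eta\bigr)+\bigl((1-\chi)u,f\bigr).
\]
The first term is $O(h^s)$ by \eqref{eq:Estar} and \eqref{eq:stab}.
The second is $O(k(T/3))=O(h^s)$ by Step~2.
This proves the operator bound.
The gradient bound follows from it, the chain rule and Theorem~\ref{thm:conv}(i).
\end{proof}

\subsection{A fully explicit variant}

Let $P=D$ or $Q=D$.
In the two implicit steps $n=0$ and $n=N-1$, the vector $Z$ of the $s$ stages solves
\[
Z=a+Bg(Z),
\]
where $g$ acts stagewise.
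Here $a$ is a bounded linear function of the solution on $[0,t_n]$ and of earlier values of $g$.
By \eqref{eq:semigroup}, $B$ has norm $O(\varepsilon)$ from $|\cdot|$ to $\|\cdot\|$, where $\varepsilon=h^{1-\alpha}$.
We now set all stages of $Z^0$ equal to the computed value at $t_n$, iterate $Z^{k+1}=a+Bg(Z^k)$, and use $Z^m$ with $m=\lceil2s/(1-\alpha)\rceil$.
The resulting approximation $\tilde y$ is explicit and requires $sN+O(1)$ evaluations of $g$.
Its exact gradient is obtained by transposing these iterations together with the other steps.

\begin{proposition}\label{prop:explicit}
Under $(\mathrm A_s)$ and for small $h$,
\[
\max_t\|\tilde y(t)-y(t)\|+\max_t\|\nabla_\theta\tilde y(t)-\nabla_\theta y(t)\|\lesssim h^{2s}.
\]
Hence the bounds of Theorems~\ref{thm:conv} and~\ref{thm:par} for the state, the objective and their derivatives with respect to $\theta$ hold for $\tilde y$ under the same assumptions.
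\end{proposition}

\begin{proof}
Consider one of the two steps.
Suppose that the data computed before it are within $O(h^{2s})$ of those of $y$ and have bounded derivatives with respect to $\theta$.
This is trivially true for $n=0$.
The iteration has Lipschitz constant $O(\varepsilon)$ near the stages of $y$, moves them by $O(h^{2s})$, and starts within $O(h)$ of them.
So all iterates stay within $O(h)$ of those stages, and $\nabla_\theta Z^k=O(1)$.
The differences $R_k=Z^k-Z^{k+1}$ satisfy $R_{k+1}=B\,(g(Z^k)-g(Z^{k+1}))$, whence
\[
\|R_{k+1}\|+\|\nabla_\theta R_{k+1}\|\lesssim\varepsilon\bigl(\|R_k\|+\|\nabla_\theta R_k\|\bigr).
\]
Thus $R_m$ and $\nabla_\theta R_m$ are $O(\varepsilon^m)=O(h^{2s})$.

Let $R\in\cP$ have the nodal values $R_m$ on the steps modified so far and vanish elsewhere.
With these modifications, the scheme reads
\[
\tilde y=e^{tA}\theta+\cV Q\cI g(P\Pi\tilde y+R).
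\]
This is an $O(h^{2s})$ perturbation of the contraction in the proof of Theorem~\ref{thm:conv}(i), so it has a fixed point within $O(h^{2s})$ of $y$.
The fixed point is the computed solution, because each implicit stage equation has only one solution within $1/K$ of $x$ and the other steps are explicit.
Differentiating with respect to $\theta$ gives \eqref{eq:eta} with $t_*=0$, with the operator and the inhomogeneous term perturbed by $O(h^{2s})$ for $\|\delta_0\|=1$.
Since $\cV L_h$ has norm at most $1/2$ for $\|\cdot\|_\gamma$, the derivatives also differ by $O(h^{2s})$.
For $n=0$, this argument establishes the supposition for $n=N-1$.
For $n=N-1$, it proves the claim.
\end{proof}

\subsection{Hessian-vector products}

Applying \eqref{eq:method} to the combined system for $(x,\delta)$, with $\delta(0)=v$, gives $(y,(\nabla_\theta y)v)$.
For the objective $\nabla C(x)^\top\delta$, Theorem~\ref{thm:exact} therefore returns the exact product $\nabla_\theta^2C(y(T))v$.
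It converges with order $s$ whenever the combined problem satisfies $(\mathrm A_s)$ and $(\mathrm B_s)$.
This restricts the direction $v$, and no other method can avoid a restriction of this kind.

\begin{proposition}\label{prop:hessian}
Consider a deterministic algorithm that is given $A$, $C$, $\theta$ and a unit vector $v$, and accesses $g$ by at most $M\ge1$ queries.
A query $(X,p,q)$ returns $g(X)$, $\nabla g(X)p$, $\nabla g(X)^\top q$ and $\nabla^2(q^\top g)(X)p$.
Then its approximation of $\nabla_\theta^2C(x(T))v$ has Euclidean error at least $T/2$ on some problem with $d=4M+1$, skew-symmetric $A$, linear $C$, quadratic $g$ with $\|\nabla^2g\|\le1$, $x\equiv0$, and $\lambda$ a constant unit vector.
\end{proposition}

\begin{proof}
Let $n=2M$ and $x=(u,z)\in\bbC^n\times\bbR$, and identify $\bbC^n$ with $\bbR^{2n}$.
Let $A$ multiply $u_k$ by $2\pi\rmi k/T$ and annihilate $z$.
Take $C=z$, $\theta=0$, $v=(u_0,0)$ with $u_0=n^{-1/2}(1,\dots,1)$, and $g(x)=(0,\frac12u^\top Hu)$ with a real symmetric $H$.
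Write $e^{tA}v=(u(t),0)$.
Orthogonality of the trigonometric functions gives
\[
v^\top\nabla_\theta^2C(x(T))\,v=\int_0^Tu(t)^\top Hu(t)\,\rmd t=\frac{T}{2n}\operatorname{tr}H .
\]
Run the algorithm with $H=0$.
Let $H_0$ be the orthogonal projection of $\bbR^{2n}$ onto the orthogonal complement of the $u$-components of all queried $X$ and $p$.
Then $\operatorname{tr}H_0\ge2n-2M=n$.
For $H=\pm H_0$ all answers are still zero, so the algorithm returns the same vector in both cases.
The two correct vectors are at distance at least $T$.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{exam}[A heat equation with an analytic potential]
The loss of order does not require a rough coefficient.
On $(0,1)$ with Neumann boundary conditions, take \eqref{eq:pde} with $\nu=1$, $\psi=1+3\xi^2-2\xi^3$ and $V=(12\xi-6)/\psi$.
The derivation of \eqref{eq:band} applies unchanged.
For odd $k$, the coefficient of $\cos k\pi\xi$ in $A\psi=6-12\xi$ is $48/(k\pi)^2$.
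The range of $\mathsf E_h$ contains of the order of $h^{-1/2}$ such modes, each with $k$ of order $h^{-1/2}$.
Hence $\|\mathsf E_hA\psi\|$ is of order $h^{3/4}$, and every method \eqref{eq:erk} has
\[
\|\nabla_\theta C(x_N)-\nabla_\theta C(x(T))\|\ge c\,h^{7/4}
\]
for some $c>0$ and all small $h$.
None of these methods reaches order two.
In contrast, on this problem and on those of Theorem~\ref{thm:pde}, the exact functions $y=\mu=\psi$ solve \eqref{eq:method} and \eqref{eq:adjmethod}.
\end{exam}

\begin{exam}[Symplectic one-step methods]
For $P=Q=I$, the scheme \eqref{eq:method} is an implicit one-step method.
If $A=0$ it is the Gauss RK method, since $y-\Pi y$ then vanishes at the Gauss nodes.
For $s=1$ it reads
\[
Y_n=\varphi_1(h_nA)y_n+h_n\varphi_2(h_nA)g(Y_n),\qquad y_{n+1}=e^{h_nA}y_n+h_n\varphi_1(h_nA)g(Y_n),
\]
where $y_n=y(t_n)$.
Suppose that both parts of \eqref{eq:ode} are Hamiltonian, that is, $\Omega A$ and $\Omega\nabla g$ are symmetric for an invertible skew-symmetric $\Omega$.
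Any two solutions of the linearized scheme satisfy
\[
\bigl[\tilde\eta^\top\Omega\eta\bigr]_0^T=\bigl(\Pi\tilde\eta,\ (\Omega\nabla g(Y)+\nabla g(Y)^\top\Omega)\,\Pi\eta\bigr)_h=0 .
\]
These methods are therefore symplectic, exact for $g=0$, and of stiff order $s$ under $(\mathrm A_s)$.
\end{exam}

\begin{exam}[Multistep methods on variable meshes]
For $A=0$ and $P=D$ or $Q=D$, the scheme is a multistep multistage method that involves no matrix functions.
For a fixed smooth ODE, all our assumptions hold with some $K$.
Apply Theorem~\ref{thm:conv}(iii) to linear objectives, and to the combined system for $(x,\delta)$ with objective $\nabla C(x)^\top\delta$.
It shows that both $y(T)$ and the exact gradient have order $2s$ on all meshes with bounded step ratios.
For $s=1$, $P=D$ and $Q=I$, the steps $2\le n\le N-2$ are
\[
y_{n+1}=y_n+h_n\,g\Bigl(\frac{y_n+y_{n-1}}2+\frac{h_{n-1}}{h_n}\cdot\frac{y_n-y_{n-2}}2\Bigr).
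\]
The ratio $h_{n-1}/h_n$ is the reciprocal of the one in the two-step Adams--Bashforth formula.
It comes from $\Delta_+^*$, and it is what keeps the adjoint scheme consistent when the step size changes.
\end{exam}

\section{Concluding remarks}
\label{sec:conclusion}

For the standard exponential integrators, an exact gradient need not be an accurate one, even when the state and the adjoint are constant in time.
The cause is that their stages sample the solution at points.
Replacing the samples by local moments gives a class that contains its own exact adjoints.
Under the stated smoothness assumptions, it attains every order for the state and the gradient, uniformly in the stiffness, on variable meshes and with explicit evaluations of the nonlinearity.

Our analysis assumes a prescribed mesh and exactly evaluated matrix functions, and it does not treat parameters inside $A$.
Since $D$ is built from polynomial extrapolation, the error constants may grow quickly with $s$, and we have not tested the methods numerically.
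The convergence proofs use little about $D$ beyond its band structure, its boundedness and the factorization \eqref{eq:D}, so it would be useful to find such operators with smaller norm.

\end{document}
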